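# Universal Consistency of Greedy Recursive Partitioning with Random Input Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classification or regression tree is usually grown by repeating one step: a cell is cut by the axis-parallel hyperplane that most reduces the training error. This procedure can be inconsistent. Published proofs of consistency either restrict the distribution of the data or intervene in the choice of cuts.

This paper shows that it is enough to weight the training sample. The weight is a function of the predictor alone, drawn at random before the data are seen. In dimension $d$ it is built from $4d+3$ cosines, and it may be as close to one as desired. For every distribution with a bounded response, and almost every such weight, trees grown by $k_n$ best-first cuts from $n$ independent observations are strongly $L^2$-consistent whenever $k_n\to\infty$ and $k_n\log n/n\to0$. Square-integrable responses are covered if predictions are truncated at a slowly increasing level. The dimension is fixed, but nothing is assumed about the distribution of the predictor or the form of the regression function.

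For bounded responses, similar results hold for suitably pruned trees and for random forests of limited depth. When the response has a fixed compact range, the unweighted procedure is shown to be consistent on a dense $G_\delta$ set of distributions in total variation. For $d\ge2$, no single weight makes best-first least-squares growing consistent for all distributions.

## 1 Introduction

Greedy recursive partitioning is the standard way to build a tree from data, in compression as well as in prediction. Each cut is chosen for its immediate benefit. It is therefore not evident that a long sequence of cuts will remove all the error that can be removed.

Nobel [17] studied this question for tree-structured vector quantizers, where the vector to be reproduced is the vector being partitioned. He showed that greedy growing drives the distortion to zero without *supervision*, by which he meant any intervention that overrides the splitting criterion in order to make a proof work. As he noted, the theory of classification and regression trees (CART) relied on supervision to make cells shrink.

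Here we consider the prediction problem, in which a response $Y$ is to be reproduced from a partition of the range of a predictor $X\in\mathbb R^d$. We show that the greedy axis-parallel procedure is consistent for an arbitrary distribution of $X$ and an arbitrary regression function, provided that its distortion measure carries a small random input weight. Only the usual conditions on the size of the tree and of the response are needed.

### 1.1 Overview

When $Y=X$, every cell with positive distortion has a useful axis-parallel cut. This fact underlies the analysis in [17], and it fails in prediction. If $Y$ is the parity of two fair bits, neither bit changes the mean of $Y$. The same cancellation may occur deep in a tree, or only in the limit along a sequence of increasingly thin cells.

Among the distortion measures mentioned in [17, Section 4.2] are input-weighted ones. Their analogue here is $w(x)\|y-v\|^2$. Such a weight leaves the optimal predictor unchanged, but it alters the cancellations that mislead the procedure. We draw $w$ once, subject to $|w-1|\le\epsilon$, and give the $i$th observation the weight $w(X_i)$. The ordinary procedure is then run. No cut is forced or forbidden, and cells need not shrink.

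It is easy to see that a random weight destroys the cancellation in a given cell. However, the cells are chosen after the weight and depend on it. Their limits may also have probability zero. The proof deals with these difficulties in three steps.

a. A dimension count shows that almost every weight destroys the cancellation in all boxes at once.

b. The conditional law of $X$ in a limiting cell is shown to be the restriction to a box of its conditional law given some of the coordinates. The latter laws do not depend on the tree, so step (a) applies to them.

c. A compactness argument transfers the conclusion to trees grown from data.

The results are asymptotic and concern fixed $d$. They give no rate of convergence, and they do not cover oblique cuts.

### 1.2 Relation to Previous Work

The general consistency theorems of Breiman *et al.* [4], Gordon and Olshen [9], Lugosi and Nobel [14], and Nobel [16] assume that the cells shrink. Greedy splitting does not guarantee this. Examples in which greedy trees fail are given by Devroye, Györfi and Lugosi [8, Chapter 20] and by Biau, Devroye and Lugosi [1].

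Scornet, Biau and Vert [20] established consistency of unmodified CART splitting for continuous additive regression functions and uniform $X$. Our study of limiting cells, and the comparison of empirical with population trees, have precedents in their work. Klusowski and Tian [13] treated additive and logistic additive models with arbitrary predictor distributions and growing dimension. Chi *et al.* [7] and Mazumder and Wang [15] obtained rates by assuming that every box has a cut that removes a fixed fraction of its variance. Blum *et al.* [2] studied a probabilistic form of this assumption, and Xu, Cai and Tan [22] obtained pointwise rates under structural conditions.

Restrictions on the regression function can be relaxed by changing the cuts. One may choose them at random [1], cut out a whole rectangle at each step [8, Chapter 20], or optimize over oblique halfspaces [6, 23]. We know of no published universal consistency theorem in which every cut is simply the best axis-parallel cut for one fixed distortion measure.

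The idea of reweighting a sample to expose parity-like structure is due to Page and Ray [18], who called it *skewing*. Hellerstein *et al.* [10] analyzed it for Boolean functions under product distributions. In the related smoothed model of Kalai, Samorodnitsky and Teng [11], Brutzkus, Daniely and Malach [5] showed that a greedy tree learns Boolean functions of few variables. These analyses concern the Boolean cube, where there are finitely many cells and the issue is efficiency. The dimension count in Section 6 adapts ideas of Sauer, Yorke and Casdagli [19] and of Sontag [21]. The harmonic sum in Lemma 2 comes from [17, Lemma 3].

### 1.3 Summary

Sections 2 and 3 define the weights and the growing procedure. The principal results are stated in Section 4, and two elementary lemmas follow in Section 5. Section 6 carries out step (a), and Section 7 carries out steps (b) and (c). Independent samples, pruning and forests are treated in Section 8. The appendices contain the proof of a covering lemma and a counterexample for fixed weights.

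## 2 Basic Definitions

### 2.1 Boxes and Chains

A *box* is a product of $d$ intervals. Each interval may be open, closed or half-open, and may be unbounded, a single point, or empty. Let $\mathcal H_0$ be the collection of sets $\{x:x_i\le t\}$ and $\{x:x_i<t\}$ with $1\le i\le d$ and $t\in[-\infty,\infty]$. A *slab* is a set $\{x:x_i\in I\}$, where $I$ is an interval. We write $U_n\to U$ if the indicator of $U_n$ converges to that of $U$ at every point.

A *chain* is a sequence $\Pi_\bullet=(\Pi_0,\Pi_1,\ldots)$ of partitions of $\mathbb R^d$ into boxes such that $\Pi_{j+1}$ refines $\Pi_j$ and $\Pi_j$ has at most $2^j$ cells. Consecutive partitions may coincide.

### 2.2 Excess Distortion

Let $K\subseteq\mathbb R^q$ be closed and convex. Throughout, $(X,Y)\in\mathbb R^d\times K$ has distribution $P$, and $E\|Y\|^2<\infty$. Let $P_X$ be the distribution of $X$, and fix a Borel version of the regression function $m(x)=E(Y\mid X=x)$. The *excess distortion* of a finite partition $\Pi$ is
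$$D(\Pi)=\min\Big\{\int\|m-f\|^2dP_X:\ f\text{ is constant on each cell of }\Pi\Big\}.$$
It is the amount by which the best predictor based on $\Pi$ falls short of the best of all predictors. Refinement cannot increase it.

The choice $Y=X$ gives vector quantization. In classification $Y$ is the indicator vector of the class, and $K$ is the probability simplex.

### 2.3 Input Weights

A *weight* is a Borel function $w$ on $\mathbb R^d$ that lies between two positive constants. The measure $w(x)P(dx,dy)$ is denoted by $wP$. It has the same regression function as $P$. Replacing $P_X$ by $wP_X$ in the definition of $D$ changes that quantity by at most a constant factor.

Fix $\epsilon\in(0,1)$. Set $M=4d+3$ and $\xi(x)=(1,\arctan x_1,\ldots,\arctan x_d)$. For
$$\theta=(a_1,\ldots,a_M,\omega_1,\ldots,\omega_M)\in\Theta=[-1,1]^M\times(\mathbb R^{d+1})^M$$
define
$$w_\theta(x)=1+\frac{\epsilon}{M}\sum_{l=1}^M a_l\cos(\omega_l\cdot\xi(x)).\tag{1}$$
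Then $|w_\theta-1|\le\epsilon$. The phrase "almost every $\theta$" refers to Lebesgue measure. In practice $\theta$ may be drawn from any density on $\Theta$.

## 3 The Growing Procedure

### 3.1 Splitting and Gain

A *criterion* is a continuous, strictly convex function $\phi:K\to\mathbb R$ with $|\phi(y)|\le C_\phi(1+\|y\|^2)$ for some constant $C_\phi$.

Let $\mu$ be a finite measure on $\mathbb R^d\times K$ with $\int\|y\|^2d\mu<\infty$. A set $U\subseteq\mathbb R^d$ will be identified with $U\times K$. Define
$$c_\mu(U)=\frac1{\mu(U)}\int_Uy\,d\mu,\qquad \Phi_\mu(U)=\mu(U)\,\phi(c_\mu(U)),$$
and set both equal to zero when $\mu(U)=0$. By Jensen's inequality,
$$|\Phi_\mu(U)|\le C_\phi\int_U(1+\|y\|^2)\,d\mu.\tag{2}$$
The *gain* from cutting a box $U$ by $H\in\mathcal H_0$ is
$$\Delta_\mu(U:H)=\Phi_\mu(U\cap H)+\Phi_\mu(U\setminus H)-\Phi_\mu(U).$$
It is non-negative by convexity. Let $\Delta_\mu(U)$ be its supremum over $\mathcal H_0$. Lemma 1 below shows that the supremum is attained.

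When $\phi(y)=\|y\|^2$ the gain is the reduction in squared error, which in classification is the Gini criterion of CART. The function $\sum_i y_i\log y_i$ on the simplex gives the information gain.

### 3.2 Description of the Procedure

**Fix in Advance:** A criterion $\phi$, and an order of growth, either *best-first* or *level-wise*.

**Inputs:** A measure $\mu$ and a number of iterations $k$.

**Initialize:** $\Pi_0=\{\mathbb R^d\}$.

**Iterate:** For $j=0,\ldots,k-1$,

1. For each $U\in\Pi_j$ find $H_U\in\mathcal H_0$ maximizing $\Delta_\mu(U:H)$.
2. In best-first order, select one cell with the greatest gain. In level-wise order, select every cell.
3. Form $\Pi_{j+1}$ by replacing each selected cell $U$ of positive gain by $U\cap H_U$ and $U\setminus H_U$.

**Output:** The partition $\Pi_k$, and the predictor $T$ equal to $c_\mu(U)$ on each $U\in\Pi_k$.

Ties may be broken by any measurable rule. Best-first order is the one studied in [17]. If it is run indefinitely, either version produces a chain.

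Given observations $(X_1,Y_1),\ldots,(X_n,Y_n)$ with empirical distribution $\hat P_n$, the weighted procedure takes $\mu=w\hat P_n$. This is the usual tree-growing algorithm with case weights $w(X_i)$.

### 3.3 Forests

In the *randomized* level-wise procedure an integer $1\le d_0\le d$ is fixed. At each iteration every cell draws a fresh, uniformly distributed set of $d_0$ coordinates, and only cuts in those coordinates are considered.

A *forest* [3] is the average of any number of such trees. Each tree is grown from $w\hat P_n^*$, where $\hat P_n^*$ is the empirical distribution of its own bootstrap sample of size $n$.

## 4 Principal Results

### 4.1 Random Weights

The first result concerns the partitions. It requires neither independence nor an upper bound on the size of the tree.

**Theorem 1** *For every distribution $P$ with $E\|Y\|^2<\infty$ there is a Lebesgue null set $\mathcal E(P)\subseteq\Theta$ such that the following hold for every $\theta\notin\mathcal E(P)$, every criterion, and either order of growth.*

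a. *The chain produced from $w_\theta P$ satisfies $D(\Pi_k)\to0$.*

b. *Let $(X_i,Y_i)$, $i\ge1$, be stationary and ergodic with marginal distribution $P$. If $\Pi_{n,k_n}$ is produced from $w_\theta\hat P_n$ in $k_n\to\infty$ iterations, then $D(\Pi_{n,k_n})\to0$ with probability one.*

Our main result concerns the fitted predictor.

**Theorem 2** *Let the observations be independent with distribution $P$, where $E\|Y\|^2<\infty$, and let $\theta\notin\mathcal E(P)$. Let $T_n$ be produced from $w_\theta\hat P_n$ in $k_n\to\infty$ iterations. Set $\ell_n=k_n+1$ for best-first growth and $\ell_n=2^{k_n}$ for level-wise growth.*

a. *If $Y$ is bounded and $\ell_n\log n/n\to0$, then*
$$\int\|T_n-m\|^2dP_X\to0\quad\text{with probability one.}\tag{3}$$

b. *If $L_n\to\infty$ and $L_n^4\ell_n\log n/n\to0$, then (3) holds without boundedness of $Y$, once the values of $T_n$ are projected onto the ball of radius $L_n$ about the origin.*

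c. *Let $Y$ be bounded, and suppose instead that the tree is grown until no cell has positive gain. Let $T_n$ be a pruned subtree, with weighted centroids at its leaves, that minimizes*
$$\frac1n\sum_{i=1}^nw_\theta(X_i)\|Y_i-T(X_i)\|^2+\alpha_n\cdot(\text{number of leaves of }T).$$
*If $\alpha_n\to0$ and $n\alpha_n/\log n\to\infty$, then (3) holds.*

If $\theta$ is drawn from a density, it avoids $\mathcal E(P)$ with probability one, whatever $P$ may be. The resulting randomized procedure is therefore strongly universally consistent. In classification, the rule that picks the largest component of $T_n$ has excess error probability at most $2\int\|T_n-m\|dP_X$. Under (a) or (c), its error probability thus tends to the Bayes risk for every distribution.

**Theorem 3** *Let the observations be independent with distribution $P$, let $Y$ be bounded, and let $\theta\notin\mathcal E(P)$. Let $\bar T_n$ be a forest with weight $w_\theta$ whose trees are grown for $k_n$ iterations. If $k_n\to\infty$ and $2^{k_n}\log n/n\to0$, then $E\int\|\bar T_n-m\|^2dP_X\to0$.*

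### 4.2 Fixed Weights

Weighting the sample has the same limiting effect as perturbing the distribution of $X$. The analysis therefore shows that failure of the ordinary procedure is exceptional.

**Theorem 4** *The conclusions of Theorems 1–3, under their respective conditions on the sample, the response and the tree, hold with the weight $w\equiv1$ in the following cases.*

a. *The distribution of the data is $P_\theta=w_\theta P/\int w_\theta\,dP$, where $P$ is any distribution with $E\|Y\|^2<\infty$ and $\theta\notin\mathcal E(P)$.*

b. *The set $K$ is compact, the criterion is fixed, and the distribution of the data lies in a certain dense $G_\delta$ subset of the space of all distributions on $\mathbb R^d\times K$, with the total variation metric.*

Part (a) allows the use of software that does not accept weights. Retain each observation of an independent sample with probability $w_\theta(X_i)/(1+\epsilon)\ge1-2\epsilon$. The retained observations form an independent sample from $P_\theta$, which has the same regression function as $P$.

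The dependence of the exceptional set on $P$ cannot be removed.

**Theorem 5** *Let $d\ge2$, $K=\mathbb R$ and $\phi(y)=y^2$. For every weight $w$ there are a distribution $P$ with bounded response and a number $\gamma>0$ with the following property. If the observations are independent, $k_n\log n/n\to0$, and $T_n$ is produced from $w\hat P_n$ by $k_n$ best-first iterations, then*
$$\liminf_{n\to\infty}\Pr\Big\{\int(T_n-m)^2dP_X\ge\gamma\Big\}>0.$$

**Remarks:**

a. Strict convexity is needed. If $\phi$ is affine on a segment that contains the values of $Y$, then every gain is zero under every weight.

b. The frequencies in (1) cannot be fixed in advance. Consider any $p$-dimensional linear space of functions that contains a weight, and let $X$ be uniform on an $N\times N$ grid with $N>2p$. The requirement that $mw$ sum to zero on every row and column, for all $w$ in the space, imposes at most $2Np<N^2$ linear conditions on $m$. A non-zero solution is non-constant, and the procedure applied to $wP$ makes no cut for any weight in the space.

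## 5 Preliminary Results

**Definition:** We write $\mu_n\to\mu$ if
$$\sup_{U\text{ a box}}\Big|\int_Ug\,d\mu_n-\int_Ug\,d\mu\Big|\to0$$
for each of the functions $g=1,y_1,\ldots,y_q,\|y\|^2$.

**Lemma 1** *Every sequence of boxes has a subsequence that converges to a box. If $\mu_n\to\mu$ and boxes $U_n\to U$, then $\Phi_{\mu_n}(U_n)\to\Phi_\mu(U)$.*

**Proof:** For the first claim it suffices to consider non-empty intervals. Pass to a subsequence along which both endpoints converge in $[-\infty,\infty]$. The indicators then converge except possibly at two points, and along a further subsequence they converge everywhere. The limiting set is convex, so it is an interval.

For the second claim, dominated convergence and the definition above give $\int_{U_n}g\,d\mu_n\to\int_Ug\,d\mu$ for each listed $g$. If $\mu(U)>0$ the claim follows from the continuity of $\phi$. If $\mu(U)=0$ it follows from (2). □

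For a partition and for a chain, respectively, define
$$G_\mu(\Pi)=\sum_{U\in\Pi}\Delta_\mu(U),\qquad \Gamma_\mu(\Pi_\bullet)=\sum_{j=0}^\infty\frac{G_\mu(\Pi_j)}{j+1}.$$
The next lemma is the only property of greedy growth that the consistency proofs use.

**Lemma 2** *Let $C(\mu)=2C_\phi\int(1+\|y\|^2)d\mu$. A chain produced from $\mu$ in best-first or level-wise order satisfies $\Gamma_\mu\le C(\mu)$. For the randomized procedure, $E\Gamma_\mu\le d\,C(\mu)$.*

**Proof:** The gain realized in passing from $\Pi_j$ to $\Pi_{j+1}$ is the increment of $\sum_{U\in\Pi_j}\Phi_\mu(U)$. By (2), these increments sum to at most $C(\mu)$.

In best-first order $\Pi_j$ has at most $j+1$ cells, so the increment is at least $G_\mu(\Pi_j)/(j+1)$. In level-wise order it equals $G_\mu(\Pi_j)$. In the randomized procedure each cell draws its best coordinate with probability at least $1/d$, so the expected increment given the past is at least $G_\mu(\Pi_j)/d$. □

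**Definition:** Fix a criterion. The measure $\mu=wP$ is *regular* if $D(\Pi_j)\to0$ for every chain with $\Gamma_\mu(\Pi_\bullet)<\infty$.

Our main task is to show that $w_\theta P$ is regular for almost every $\theta$.

## 6 Random Weights and Balanced Boxes

**Definition:** Let $\nu$ be a finite measure on $\mathbb R^d$ with $\int\|m\|d\nu<\infty$. A box $B$ is *balanced at* $c\in\mathbb R^q$ if
$$\int_{B\cap H}(m-c)\,d\nu=0\quad\text{for every }H\in\mathcal H_0.\tag{4}$$
The measure $\nu$ is *transparent* if, for every box $B$ and every $c$, (4) implies that $m=c$ $\nu$-almost everywhere on $B$.

By dominated convergence it is enough to check (4) for rational thresholds. If (4) holds, then it also holds with $H$ replaced by any slab. When $m(x)=x$ every $\nu$ with a finite mean is transparent, as one sees from the slabs $\{x_i\le c_i\}$ and $\{x_i>c_i\}$. This is why no weights are needed in vector quantization.

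Say that a subset of a metric space has *exponent* $s$ if it can be covered by $O(\delta^{-s})$ sets of diameter at most $\delta$, as $\delta\to0$. The following lemma is proved in Appendix A.

**Lemma 3** *Let $\mathcal G$ be a family of $C^2$ maps from $\mathbb R^p$ to $\mathbb R^r$, and let $s<r$. Suppose that, for every compact cube $Q$, the family is bounded in $C^2(Q)$ and has exponent $s$ in $C^1(Q)$. Then*
$$\{u:\ g(u)=0\text{ and }g'(u)\text{ has rank }r\text{ for some }g\in\mathcal G\}$$
*is a Lebesgue null set.*

Signed measures will carry the total variation norm.

**Lemma 4** *Let $\mathcal S$ be a bounded family of finite signed measures on $\mathbb R^d$ with integer exponent $1\le s\le2d+1$. Let $W_0,\ldots,W_s$ be disjoint Borel sets such that every $\sigma\in\mathcal S$ has a non-zero restriction to each $W_i$. Then for almost every $\theta$ there is no $\sigma\in\mathcal S$ with*
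$$\int_{W_i}w_\theta\,d\sigma=0\quad\text{for }i=0,\ldots,s.\tag{5}$$

**Proof:** Define $F_\sigma:\mathbb R^{d+1}\to\mathbb R^{s+1}$ by
$$F_\sigma(\omega)=\Big(\int_{W_i}\cos(\omega\cdot\xi(x))\,d\sigma(x)\Big)_{i=0}^s.$$
This function is linear in $\sigma$. As $\xi$ is bounded, $F_\sigma$ is real analytic, and each of its partial derivatives is bounded by a constant times $\|\sigma\|$. Condition (5) says that $\theta$ is a zero of
$$g_\sigma(\theta)=F_\sigma(0)+\frac\epsilon M\sum_{l=1}^Ma_lF_\sigma(\omega_l).$$
Regard $g_\sigma$ as a map on all of $\mathbb R^{M(d+2)}$. These maps satisfy the hypotheses of Lemma 3 with $r=s+1$. Hence their zeros of full rank form a null set. It remains to show that, for almost every $\theta$, the derivative $g_\sigma'(\theta)$ has full rank for every $\sigma\in\mathcal S$.

Suppose that $g_\sigma'(\theta)$ does not have full rank. Then some unit vector $v\in\mathbb R^{s+1}$ is orthogonal to each $\partial g_\sigma/\partial a_l$. Thus the function $f=v\cdot F_\sigma$ vanishes at $\omega_1,\ldots,\omega_M$. Now
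$$f(\omega)=\int\cos(\omega\cdot\xi(x))\,d\tau(x),\qquad\text{where }\tau=\sum_iv_i\,\sigma|_{W_i}\ne0.$$
Setting the first coordinate of $\omega$ equal to $0$ and to $-\pi/2$ gives the real and imaginary parts of a Fourier transform, namely that of the image of $\tau$ under the coordinatewise arctangent. This image is non-zero, so $f$ is not identically zero.

By analyticity, $f$ has a non-vanishing derivative at each $\omega_l$. Take one of least order, which is at least one, and omit a single differentiation. This yields a multi-index $\beta_l$ such that
$$\partial^{\beta_l}f(\omega_l)=0\quad\text{and}\quad\nabla\partial^{\beta_l}f(\omega_l)\ne0.$$
Therefore $\theta$ is a zero of the map
$$h_{\sigma,v}(\theta)=\big(v\cdot\partial^{\beta_l}F_\sigma(\omega_l)\big)_{l=1}^M\in\mathbb R^M.$$
Its derivative at $\theta$ has rank $M$, because the rows are non-zero and involve disjoint sets of variables.

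Fix $\beta_1,\ldots,\beta_M$. The map $h_{\sigma,v}$ is bilinear in $(\sigma,v)$, with $C^2$ norm at most a constant times $\|\sigma\|\|v\|$. Both $\mathcal S$ and the unit sphere of $\mathbb R^{s+1}$ have exponent $s$, so the family $\{h_{\sigma,v}\}$ has exponent $2s\le4d+2<M$. By Lemma 3 its zeros of full rank form a null set. There are only countably many choices of the multi-indices, and the result follows. □

**Proposition 1** *If $\nu$ is a finite measure on $\mathbb R^d$ with $\int\|m\|d\nu<\infty$, then $w_\theta\nu$ is transparent for almost every $\theta$.*

**Proof:** Transparency for each component of $m$ implies transparency for $m$, so we may assume that $q=1$. For a box $B$ and a number $c$, let $\sigma_{B,c}=(m-c)I_B\,\nu$. If $w_\theta\nu$ is not transparent, then some non-zero $\sigma=\sigma_{B,c}$ satisfies
$$\int_Ww_\theta\,d\sigma=0\quad\text{for every slab }W.\tag{6}$$
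It suffices to exclude this, for almost every $\theta$, when $|c|\le b$ and $b$ is a fixed integer.

We first show that the bounded family $\{\sigma_{B,c}:|c|\le b\}$ has exponent $2d+1$. With $\lambda=(|m|+b)\nu$,
$$\|\sigma_{B,c}-\sigma_{B',c'}\|\le\lambda(B\triangle B')+|c-c'|\,\nu(\mathbb R^d).$$
Write each box as an intersection $H_1\cap\cdots\cap H_{2d}$, with one lower and one upper constraint for each coordinate. Two constraints of the same type are nested. Consequently
$$\lambda(B\triangle B')\le\sum_{i=1}^{2d}\lambda(H_i\triangle H_i')=\sum_{i=1}^{2d}|\lambda(H_i)-\lambda(H_i')|.$$
A grid on the bounded range of $(\lambda(H_1),\ldots,\lambda(H_{2d}),c)$ now gives the required cover.

The non-zero members $\sigma$ of the family are of three kinds.

a. *$\sigma$ is not concentrated on a finite set.* Then some coordinate marginal of $|\sigma|$ has infinite support. There are therefore $2d+2$ disjoint slabs in that coordinate, with rational endpoints, on each of which $\sigma$ is non-zero. For each of the countably many such systems of slabs, apply Lemma 4 with $s=2d+1$ to the measures that are non-zero on all of them.

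b. *$\sigma$ has finite support $\Lambda$ with at least two points.* Then $\Lambda$ consists of atoms of $\nu$, so there are countably many possibilities for it. For fixed $\Lambda$ we have $\sigma=(m-c)I_\Lambda\nu$, and these measures form a family of exponent one. Choose $H\in\mathcal H_0$ separating two points of $\Lambda$, and apply Lemma 4 with $s=1$, $W_0=H$ and $W_1=H^c$.

c. *$\sigma$ is concentrated at one point.* Then (6) fails for $W=\mathbb R^d$, since $w_\theta>0$.

Thus (6) is impossible outside a countable union of null sets. □

For $J\subseteq\{1,\ldots,d\}$ let $x_J=(x_i)_{i\in J}$, and let $P_J$ be the distribution of $X_J$. Let $P_{J,z}$ be a regular conditional distribution of $X$ given $X_J=z$. It is a measure on $\mathbb R^d$, concentrated on $\{x:x_J=z\}$ for $P_J$-almost every $z$. When $J$ is empty it is $P_X$ itself.

**Proposition 2** *There is a Lebesgue null set $\mathcal E(P)\subseteq\Theta$ such that, for every $\theta\notin\mathcal E(P)$ and every $J$, the measure $w_\theta P_{J,z}$ is transparent for $P_J$-almost every $z$.*

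**Proof:** Fix $J$, and discard the $P_J$-null Borel set of $z$ for which $m$ is not $P_{J,z}$-integrable. Describe a box by its endpoints and by whether each endpoint is included. Consider the set of $(z,\theta,B,c)$ such that $\int_B\|m-c\|dP_{J,z}>0$ and such that (4) holds for $\nu=w_\theta P_{J,z}$ and all rational thresholds. This is a Borel set.

Its projection on the coordinates $(z,\theta)$ is the set where transparency fails. The projection is analytic, and is therefore measurable for the completed product of $P_J$ and Lebesgue measure [12, Theorem 21.10]. By Proposition 1 its section at each $z$ is null. By Fubini's theorem its section at almost every $\theta$ is $P_J$-null. Take the union of the exceptional sets over the finitely many $J$. □

## 7 Limiting Cells and Convergent Distributions

**Proposition 3** *If $\theta\notin\mathcal E(P)$, then $\mu=w_\theta P$ is regular for every criterion.*

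**Proof:** Let $\Pi_\bullet$ be a chain with $\Gamma_\mu<\infty$. As the harmonic series diverges,
$$\liminf_{j\to\infty}G_\mu(\Pi_j)=0.\tag{7}$$
Rescaling $\mu$ multiplies all gains by a constant, so we may normalize it to be a probability measure. Let $\nu$ be its marginal on $\mathbb R^d$. Conditional expectations below are taken under $\nu$.

Let $\mathcal F_j$ be the $\sigma$-field generated by $\Pi_j$, and let $\mathcal F_\infty$ be generated by all the $\mathcal F_j$. Denote by $U_j(x)$ the cell of $\Pi_j$ containing $x$, and call $U_\infty(x)=\bigcap_jU_j(x)$ its *limiting cell*.

The function $c_j(x)=c_\mu(U_j(x))$ is a version of $E(m\mid\mathcal F_j)$. Let $c(x)=\lim_jc_j(x)$ where the limit exists, and let $c(x)=0$ elsewhere. Then $c$ is constant on each limiting cell. By martingale convergence, $c=E(m\mid\mathcal F_\infty)$ and $c_j\to c$ in $L^2(\nu)$. It therefore suffices to show that $m=c$ almost everywhere.

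*Step 1: The limit is balanced.* Fix $H\in\mathcal H_0$. The martingales $E(I_H\mid\mathcal F_j)$ and $E(mI_H\mid\mathcal F_j)$ converge almost everywhere to
$$p=E(I_H\mid\mathcal F_\infty)\quad\text{and}\quad u=E(mI_H\mid\mathcal F_\infty).$$
The non-negative function $\Delta_\mu(U_j(x):H)/\nu(U_j(x))$ has integral at most $G_\mu(\Pi_j)$. Almost everywhere on $\{0<p<1\}$ it converges to
$$p\,\phi\Big(\frac up\Big)+(1-p)\,\phi\Big(\frac{c-u}{1-p}\Big)-\phi(c).$$
By (7) and Fatou's lemma this limit vanishes almost everywhere on that set. Strict convexity then gives $u=pc$ there. On $\{p=0\}$ and $\{p=1\}$ we have $I_H=p$ almost everywhere, so again $u=pc$. Hence
$$\int_{F\cap H}(m-c)\,w_\theta\,dP_X=0\quad\text{for all }F\in\mathcal F_\infty,\ H\in\mathcal H_0.\tag{8}$$

*Step 2: The form of the limiting cells.* The set $U_\infty(x)$ is a box $I_1(x)\times\cdots\times I_d(x)$. Each side is the decreasing intersection of the corresponding sides of the $U_j(x)$. Its endpoints are therefore $\mathcal F_\infty$-measurable, as are the events $\{x:t\in I_i(x)\}$.

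For $J\subseteq\{1,\ldots,d\}$ and a rational vector $\rho=(\rho_i)_{i\notin J}$, define
$$V=V(J,\rho)=\{x:\ I_i(x)=\{x_i\}\text{ for }i\in J,\ \ \rho_i\in I_i(x)\text{ for }i\notin J\}.$$
These countably many sets belong to $\mathcal F_\infty$ and cover $\mathbb R^d$. Each has two further properties.

(i) For every Borel set $Z$, the set $V\cap\{x_J\in Z\}$ belongs to $\mathcal F_\infty$. Indeed, on $V$ each coordinate $x_i$ with $i\in J$ equals an endpoint of $I_i(x)$.

(ii) For every $z$, the section $B_z=V\cap\{x_J=z\}$ is either empty or a single limiting cell. Indeed, if $x\in B_z$ then $U_\infty(x)$ contains the point $(z,\rho)$, so it is the limiting cell of that point. Conversely, every point of $U_\infty(x)$ has the same limiting cell as $x$, and so lies in $B_z$.

*Step 3: Disintegration.* By (i) we may take $F=V\cap\{x_J\in Z\}$ in (8). This gives
$$\int_Z\Big[\int_{B_z\cap H}(m-c)\,w_\theta\,dP_{J,z}\Big]dP_J(z)=0$$
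for every Borel set $Z$. Thus, for $P_J$-almost every $z$, the inner integral vanishes for all $H$ with rational thresholds.

By (ii), $B_z$ is a box on which $c$ is constant. It is therefore balanced at that constant under $w_\theta P_{J,z}$. Proposition 2 shows that, for almost every $z$, we have $m=c$ almost everywhere on $B_z$ with respect to $P_{J,z}$. Integrating over $z$ gives $m=c$ almost everywhere on $V$. Since the sets $V$ cover $\mathbb R^d$, the proof is complete. □

Trees grown from different measures need not be nested, or even similar. The next result handles this by extracting a limiting chain.

**Proposition 4** *Let $\mu=wP$ be regular and let $\mu_n\to\mu$. For each $n$ let $\Pi_{n,\bullet}$ be a chain, and suppose that $\sup_n\Gamma_{\mu_n}(\Pi_{n,\bullet})<\infty$. If $k_n\to\infty$, then $D(\Pi_{n,k_n})\to0$.*

**Proof:** Suppose that $D(\Pi_{n,k_n})>\eta>0$ along a subsequence, and restrict attention to it. For each fixed $j$ we then have $D(\Pi_{n,j})>\eta$ when $n$ is large.

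Label the cells of $\Pi_{n,j}$ as $U_{n,j,i}$, $1\le i\le2^j$, adding empty boxes if necessary. By Lemma 1 and a diagonal argument, we may assume that $U_{n,j,i}\to U_{j,i}$ for all $j$ and $i$. For each point and each $j$, the label of the cell containing that point is then eventually constant in $n$. It follows that the boxes $U_{j,i}$ form a partition $\Pi_j$, and that $\Pi_{j+1}$ refines $\Pi_j$.

For each $H\in\mathcal H_0$, Lemma 1 gives
$$\Delta_\mu(U_{j,i}:H)=\lim_n\Delta_{\mu_n}(U_{n,j,i}:H)\le\liminf_n\Delta_{\mu_n}(U_{n,j,i}).$$
Hence $G_\mu(\Pi_j)\le\liminf_nG_{\mu_n}(\Pi_{n,j})$. By Fatou's lemma $\Gamma_\mu(\Pi_\bullet)<\infty$, and regularity implies that $D(\Pi_j)\to0$.

On the other hand, let $\sum_iv_iI_{U_{j,i}}$ attain the minimum that defines $D(\Pi_j)$. By dominated convergence,
$$D(\Pi_j)=\lim_n\int\Big\|m-\sum_iv_iI_{U_{n,j,i}}\Big\|^2dP_X\ge\limsup_nD(\Pi_{n,j})\ge\eta$$
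for every $j$. This is a contradiction. □

The proofs of Theorems 1–3 use only the facts that $w=w_\theta$ is a weight and that $\mu=wP$ is regular. We write $\mu_n=w\hat P_n$.

**Proof of Theorem 1:** Part (a) follows from Lemma 2 and regularity. Part (b) follows from Lemma 2 and Proposition 4, once we know that $\mu_n\to\mu$ with probability one. Note that this convergence also bounds $C(\mu_n)$.

To verify the convergence, let $g\ge0$ be $\mu$-integrable and let $\delta>0$. Divide each coordinate axis into finitely many intervals, each of which either is a single point or has marginal mass at most $\delta$ under $g\mu$. Every box lies between two unions of cells of the resulting grid whose $g\mu$-masses differ by at most $2d\delta$. Apply the ergodic theorem to these finitely many unions, and let $\delta\to0$ along a sequence. This gives uniform convergence over boxes for $g$. The functions $y_i$ are treated through their positive and negative parts. □

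## 8 Large Sample Performance

It remains to control the values assigned to the leaves. The argument is of a standard kind (compare [14, 16]), and is included because our cells need not shrink. It uses the Vapnik–Chervonenkis inequality [8, Theorem 12.5].

**Theorem A** *Suppose that a class of sets $\mathcal A$ picks out at most $S(n)$ subsets of any $n$ points. For an independent sample from any distribution $P$, and every $t>0$,*
$$\Pr\Big\{\sup_{A\in\mathcal A}|\hat P_n(A)-P(A)|>t\Big\}\le8S(n)e^{-nt^2/32}.$$

**Lemma 5** *Let the observations be independent, let $\ell_n\ge1$ be integers, and set $\delta_n=(\ell_n\log n/n)^{1/2}$. For each bounded measurable $g$, with probability one,*
$$\sup\sum_U\Big|\int_Ug\,d\mu_n-\int_Ug\,d\mu\Big|=O(\delta_n),$$
*where the supremum is over all families of at most $\ell_n$ disjoint boxes. The same is true with $w\hat P_n^*$ in place of $\mu_n$.*

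**Proof:** By linearity we may assume that $0\le gw\le1$. Grouping the terms by sign bounds the sum by $2\sup_V|\int_Vgw\,d(\hat P_n-P)|$, where $V$ ranges over unions of at most $\ell_n$ boxes. Moreover,
$$\int_Vgw\,d(\hat P_n-P)=\int_0^1(\hat P_n-P)(V\cap\{gw>t\})\,dt.$$
The sets $V\cap\{gw>t\}$ pick out at most $(n+1)^{2d\ell_n+1}$ subsets of $n$ points. Apply Theorem A at a sufficiently large multiple of $\delta_n$, and then the Borel–Cantelli lemma. The same argument, applied conditionally on the sample, bounds the difference between $\hat P_n^*$ and $\hat P_n$. □

**Proof of Theorem 2:** Let $\Pi$ be a partition into at most $\ell_n$ boxes, each containing an observation. Let $T_\Pi$ and $m_\Pi$ take the values $c_{\mu_n}(U)$ and $c_\mu(U)$, respectively, on $U\in\Pi$. Put $D_\mu(\Pi)=\int\|m-m_\Pi\|^2d\mu$, which is within a constant factor of $D(\Pi)$. Then
$$\int\|T_\Pi-m\|^2d\mu=\int\|T_\Pi-m_\Pi\|^2d\mu+D_\mu(\Pi).\tag{9}$$

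(a) Suppose that $\|Y\|\le b$, where $b>0$. For each cell,
$$\mu(U)\,\|c_{\mu_n}(U)-c_\mu(U)\|\le b\,|\mu(U)-\mu_n(U)|+\Big\|\int_Uy\,d\mu_n-\int_Uy\,d\mu\Big\|.$$
Sum over the cells and apply Lemma 5. As $\|T_\Pi-m_\Pi\|\le2b$, we obtain
$$\sup_\Pi\int\|T_\Pi-m_\Pi\|^2d\mu\to0\quad\text{with probability one.}\tag{10}$$
The claim follows from (9), (10) and Theorem 1.

(b) Let $\Pi$ be the partition of $T_n$, and let $V_n$ be the union of its cells with $\mu(U)>2\mu_n(U)$. Lemma 5 gives $\mu(V_n)=O(\delta_n)$. The squared error of the projected predictor on $V_n$ is at most
$$2L_n^2\,\mu(V_n)+2\int_{V_n}\|m\|^2d\mu,$$
which tends to zero. Projection is a contraction, and the projection of $m$ tends to $m$ in $L^2$. Since $D_\mu(\Pi)\to0$ by Theorem 1, it suffices to show that $\int_{V_n^c}\|T_\Pi-m_\Pi\|^2d\mu\to0$.

For an integer $b$ write $y=y'+y''$, where $y'=yI\{\|y\|\le b\}$. Keeping the partition fixed, decompose $T_\Pi=T'+T''$ and $m_\Pi=m'+m''$ accordingly. The argument for (10) shows that $T'-m'\to0$ in $L^2(\mu)$. By Jensen's inequality and the law of large numbers,
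$$\int\|m''\|^2d\mu\le\int\|y''\|^2d\mu,\qquad\int_{V_n^c}\|T''\|^2d\mu\le2\int\|y''\|^2d\mu_n\to2\int\|y''\|^2d\mu.$$
Letting $b\to\infty$ proves the claim.

(c) Let $\|Y\|\le b$. Comparison with the root shows that the selected subtree has at most $\lceil b^2\sup w/\alpha_n\rceil+1$ leaves. Take this number as $\ell_n$. Then $\ell_n\log n/n\to0$, so (10) holds. By (10) and Lemma 5, uniformly in $\Pi$,
$$\int\|y-T_\Pi(x)\|^2d\mu_n=\int\|y\|^2d\mu_n-\int\|T_\Pi\|^2d\mu_n=\int\|y-m(x)\|^2d\mu+D_\mu(\Pi)+o(1).$$
Choose $j_n\to\infty$ with $\alpha_n2^{j_n}\to0$. The partition $\Pi_{n,j_n}$ reached after $j_n$ iterations is that of a pruned subtree, and it has at most $2^{j_n}\le\ell_n$ cells when $n$ is large. The selected partition $\Pi$ therefore satisfies
$$D_\mu(\Pi)\le D_\mu(\Pi_{n,j_n})+\alpha_n2^{j_n}+o(1).$$
The right side tends to zero by Theorem 1, and (9) and (10) complete the proof. □

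**Proof of Theorem 3:** By convexity it suffices to treat a single tree. Let $\mu_n^*=w\hat P_n^*$, and let $\Pi_{n,\bullet}$ be the random chain grown from it. As $Y$ is bounded, Lemma 5 shows that with probability one $\mu_n^*\to\mu$, and that (10) holds for $\mu_n^*$ with $\ell_n=2^{k_n}$. Also, $C(\mu_n^*)$ is bounded by a constant $C_0$.

For $C>0$ let $e_n(C)$ be the supremum of $D(\Pi_{k_n})$ over all chains with $\Gamma_{\mu_n^*}\le C$, or zero if there are none. Proposition 4, applied to nearly extremal chains, gives $e_n(C)\to0$. By Lemma 2 and Markov's inequality,
$$E\big(D(\Pi_{n,k_n})\mid\mu_n^*\big)\le e_n(C)+\frac{d\,C_0}{C}\,E\|Y\|^2.$$
Since $C$ is arbitrary, the left side tends to zero with probability one. The theorem follows from (9), (10) and bounded convergence. □

**Proof of Theorem 4:** In view of the preceding proofs, it suffices to show that the distributions in question are regular with weight one. For part (a) this is Proposition 3, because $P_\theta$ is a constant multiple of $w_\theta P$.

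For part (b), note that $\epsilon$ in (1) may be arbitrarily small. Part (a) then shows that the regular distributions are dense. We show that they form a $G_\delta$ set.

Write $D_P$ for excess distortion under $P$. It is a difference of two minimal mean squared errors, each taken over a class of $K$-valued predictors. Hence
$$|D_P(\Pi)-D_{P'}(\Pi)|\le2\,\mathrm{diam}(K)^2\,\|P-P'\|\quad\text{for every }\Pi.\tag{11}$$
Let $O(C,\eta)$ be the set of $P$ for which there are an integer $j$ and a neighborhood of $P$ with the following property: for every $P'$ in the neighborhood, every chain with $\Gamma_{P'}\le C$ has $D_{P'}(\Pi_j)\le\eta$. This set is open. A distribution that belongs to it for all positive rationals $C$ and $\eta$ is regular.

Conversely, suppose that $P\notin O(C,\eta)$. Then there are $P_n$ with $\|P_n-P\|\le1/n$, and chains with $\Gamma_{P_n}(\Pi_{n,\bullet})\le C$ and $D_{P_n}(\Pi_{n,n})>\eta$. As $K$ is compact, $P_n\to P$ in the sense of Section 5. By (11) and Proposition 4, $P$ is not regular. The regular distributions are therefore exactly the intersection of these countably many open sets. □

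## Appendix A: Proof of Lemma 3

Fix a compact cube $Q$, a set of $r$ of the $p$ coordinates, and a number $\kappa>0$. Let $A_g(u)$ be the $r\times r$ block of $g'(u)$ corresponding to the chosen coordinates. Let $Z$ be the set of $u\in Q$ that have a *witness*, meaning a map $g\in\mathcal G$ with
$$g(u)=0\quad\text{and}\quad\|A_g(u)v\|\ge3\kappa\|v\|\text{ for all }v.$$
The set in the lemma is a countable union of sets of this kind, so it suffices to show that $Z$ is null. Using the $C^2$ bound to subdivide $Q$, we may assume that $\|A_g(u)-A_g(u')\|\le\kappa$ in operator norm for all $u,u'\in Q$ and $g\in\mathcal G$.

Let $0<\delta\le\kappa$, and divide $\mathcal G$ into $O(\delta^{-s})$ classes of $C^1(Q)$-diameter at most $\delta$. Consider a class that contains a witness $g_0$ for some point $u_0$. Every point with a witness in this class lies in the closed set
$$Z_0=\{u\in Q:\|g_0(u)\|\le\delta\}.$$
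Suppose that $u,u'\in Q$ differ only in the chosen coordinates. Integrating $A_{g_0}$ along the segment between them, and comparing it with $A_{g_0}(u_0)$, gives
$$\|g_0(u)-g_0(u')\|\ge2\kappa\|u-u'\|.$$
Each section of $Z_0$ in the chosen coordinates therefore has diameter at most $\delta/\kappa$. By Fubini's theorem $Z_0$ has measure $O(\delta^r)$, uniformly over the classes. Thus $Z$ has outer measure $O(\delta^{r-s})$, which tends to zero with $\delta$. □

## Appendix B: Proof of Theorem 5

As in the examples of [1], a parity pattern is placed beside a region that attracts all the cuts. Coordinates after the second are set to zero. The distribution has two parts.

- In the first part, $X\in\{0,1\}^2$ and $Y=X_1+X_2 \bmod 2$, where subscripts denote coordinates.
- In the second part, $X=(t,t)$ with $t$ uniform on $[2,3]$, and $Y$ is independently uniform on $\{10,11\}$.

Choose the mixing probabilities so that $\mu=wP$ gives equal mass to the two parts, and equal mass to the four points of the first part. Let $w_0=\inf w$. With probability one, for large $n$, all four points have been observed and each part carries at least a third of the mass of $\mu_n=w\hat P_n$.

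*The first cut separates the parts.* The separating cut leaves a squared error of at most $\mu_n(\mathbb R^d)/4$. After an optimal cut, a cell containing all the observations of one part must therefore have its centroid within distance one of that part's response interval, $[0,1]$ or $[10,11]$.

Any other non-trivial cut produces one cell containing a whole part together with some observations of the other part, and a second cell containing the rest of the other part. The stray observations are at distance at least $8$ from the centroid of the first cell, and at most $1$ from that of the second. Moving them strictly lowers the error and yields the separating cut, which is therefore the only optimal one.

*The second part always offers a gain of $w_0/(16n)$.* The function $g=(y-10.5)I\{x_1\ge2\}$ has $\mu$-integral zero over every box. Apply Lemma 5 with $\ell_n=k_n+1$. For large $n$, after each of the first $k_n$ iterations some cell of the second part has its centroid within $1/4$ of $10.5$. Such a cell has at least two observations, and their first coordinates are distinct. Cutting off the leftmost one gains at least $(w_0/n)(1/4)^2$.

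*The first part may offer less.* Its cell has two non-trivial cuts. If $U_1$ and $U_2$ are the pieces produced by one of them, the gain is at most
$$\sum_{i=1}^2\frac1{\mu_n(U_i)}\Big(\int_{U_i}\big(y-\tfrac12\big)\,d\mu_n\Big)^2.$$
The denominators have positive limits. The four integrals that arise from the two cuts are averages of bounded independent variables with mean zero. After multiplication by $\sqrt n$ they converge jointly in distribution to a centered Gaussian vector, which gives positive probability to every neighborhood of the origin. Hence both gains are less than $w_0/(16n)$ with probability bounded away from zero for large $n$.

On this event the best-first procedure never cuts the first part. Then $T_n$ is constant on four atoms of $P_X$ on which $m$ takes both values $0$ and $1$, so its squared error is at least a fixed $\gamma>0$. □
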